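# Finite menus for concave vector equilibrium problems: a minimax theorem for proper efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract** A scalar concave–convex equilibrium problem on a compact set is solvable, under semicontinuity, as soon as each competitor can be answered separately. This fails for vector problems, and we ask how many points are needed to answer all competitors. Let the feasible set be compact and convex in $\mathbb R^n$, and let the bifunction be concave and upper semicontinuous in its first variable and convex in the second. Let the ordering cone have a base in the unit ball of a normed space. If every competitor has a reply for the Henig dilation of size $\varepsilon$, then one set of at most $(500n/\varepsilon)^n$ points supplies all replies for the dilation of size $\varepsilon/2$, whatever the number of criteria. For $n\ge3$ the worst-case order in $\varepsilon$ is $\varepsilon^{1-n}$, up to logarithmic factors. No bound exists for normal cones without a bounded base. For concavelike problems on arbitrary compact sets we find the exact number of points. Applications to vector variational inequalities are given.

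**Keywords** Vector equilibrium problem · Vector minimax theorem · Henig efficiency · Superefficiency · Bounded base · Vector variational inequality

## 1 Introduction

Let $A$ be a nonempty compact space, $B$ a nonempty set, $Z$ a real normed space ordered by a convex cone $C$, and $\varphi:A\times B\to Z$. The vector form of the equilibrium problem of Blum and Oettli [4] is

$$(VEP)\qquad\text{find } \bar a\in A \text{ with } \varphi(\bar a,b)\notin -C\setminus\{0\}\ \text{ for all } b\in B.$$

Its proper efficient solutions, studied by Gong [12], are obtained by enlarging $C$ to a cone $K$. Capătă [8] proved their existence by separation, extending a scalar theorem of Kassay and Kolumbán [15]. Besides semicontinuity and generalized concavity in $a$, her results require

$$\sup_{a\in A}\sum_j z_j(\varphi(a,b_j))\ge0\quad\text{for all finite families } b_j\in B,\ z_j\in K^*.\tag{1}$$

In the scalar case (1) is necessary for solvability. In the vector case it is much stronger: for concavelike bifunctions it forces $\varphi(\bar a,B)\subseteq\operatorname{cl}K$ for some $\bar a$ (Remark 1). The natural counterpart of the scalar condition is the following.

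$(R_K)$ *For all $b_1,\dots,b_k\in B$ and $\mu_j\ge0$ with sum $1$, there is $a\in A$ with $\sum_j\mu_j\varphi(a,b_j)\notin-\operatorname{int}K$.*

If $B$ is convex and $\varphi$ is $C$-convex in $b$, this says only that every $b$ has a *reply*, that is, a point $a$ with $\varphi(a,b)\notin-\operatorname{int}K$. It is then necessary for the existence of a common reply. It is not sufficient, because the minimax theorem fails for vector payoffs, as has been known since Blackwell [3]. The vector minimax theorems in [11, 16, 18] restrict the bifunction further or compare sets of efficient values.

We keep the hypothesis $(R_K)$ and ask how many points are needed to answer all of $B$. We call such a set a *menu*. For bifunctions that are $C$-upper semicontinuous in $a$, we prove the following.

- Let $A\subseteq\mathbb R^n$ be convex, $\varphi$ be $C$-concave in $a$, and $K$ be the $\varepsilon$-dilation of $C$ along a bounded base. Then there is a menu for the $\varepsilon/2$-dilation whose size is bounded independently of $B$ and of $\dim Z$ (Theorem 2).
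- For $n\ge3$, the worst-case size in this setting is $\varepsilon^{1-n+o(1)}$ (Theorems 3 and 5). We do not determine the exponent for $n\le2$.
- If $C$ is normal and has a base but no bounded one, there is no bound even for $A=[0,1]$ (Theorem 6).
- For concavelike bifunctions on arbitrary compact sets, the optimal size is the least number of facets of a polyhedral cone lying between the cones in the conclusion and in the hypothesis (Theorems 1 and 4).

The first two statements are the main results. They involve no modulus of continuity and no additive tolerance, so they do not follow by covering $A$ with small balls.

Finite sets of replies occur in robust optimization, where their size is bounded through linearity of a scalar objective or through the dimension of the uncertainty set [7, 13]. For the coordinatewise order, Theorem 1 is essentially the principle of one scenario per constraint from robust duality [2, 14]. Theorem 2 is an analogue, for vector-valued concave functions, of the weak net theorem for convex sets [1]. Its proof uses an Auerbach basis, as is done in $\ell_1$ regression [9]. Theorem 3 uses the nearest-point construction of Dudley [10] and of Bronshtein and Ivanov [6].

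Section 2 contains the existence theorems, Section 3 the lower bounds, and Section 4 the applications. We first fix the terminology.

We write $y\ge_C y'$ for $y-y'\in C$, and $C^*$ for the positive dual cone. A convex cone $K\ne Z$ with nonempty interior is called *solid*. For such a cone, $y\notin-\operatorname{int}K$ if and only if $z(y)\ge0$ for some $z\in K^*\setminus\{0\}$.

A map $g:A\to Z$ is *$C$-usc* if, for each $a$ and each neighborhood $V$ of $0$, we have $g(a')\in g(a)+V-C$ for all $a'$ near $a$. The bifunction $\varphi$ is *$C$-concavelike* if, for all $a_1,a_2\in A$ and $\lambda\in[0,1]$, some $a\in A$ satisfies

$$\varphi(a,b)\ge_C\lambda\varphi(a_1,b)+(1-\lambda)\varphi(a_2,b)\quad\text{for all } b\in B.$$

It is *$C$-concave* in its first variable if $A$ is convex and one can take $a=\lambda a_1+(1-\lambda)a_2$.

A *base* of $C$ is a convex set $\mathcal B$ with $C=\operatorname{cone}\mathcal B$ and $\rho:=\operatorname{dist}(0,\mathcal B)>0$. Let $U$ be the closed unit ball of $Z$. For $0<\varepsilon<\rho$, the *Henig dilation* $C_\varepsilon=\operatorname{cone}(\mathcal B+\varepsilon U)$ is solid, contains $C\setminus\{0\}$ in its interior, and satisfies

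$$C_\varepsilon^*=\{z\in Z^*:\ \inf\nolimits_{\mathcal B}z\ge\varepsilon\|z\|\}.\tag{2}$$

By separation there is $w\in Z^*$ with

$$\|w\|=1,\qquad \inf\nolimits_{\mathcal B}w=\rho.\tag{3}$$

A bounded base will always be scaled so that $\mathcal B\subseteq U$. Then $\varepsilon<\rho\le1$.

**Definition 1** A nonempty set $Y\subseteq A$ is said to be:

(i) an *efficient menu* if for each $b\in B$ some $y\in Y$ has $\varphi(y,b)\notin-C\setminus\{0\}$;

(ii) a *$D$-menu*, where $D\supseteq C$ is solid, if for each $b\in B$ some $y\in Y$ has $\varphi(y,b)\notin-\operatorname{int}D$.

Every $C_\varepsilon$-menu is efficient, and a one-point $C_\varepsilon$-menu is a Henig efficient solution. If $\mathcal B\subseteq U$, then (2) gives

$$\|v\|\le(1+1/\varepsilon)\operatorname{dist}(v,-C)\quad\text{for } v\notin-\operatorname{int}C_\varepsilon.$$

In this case the replies satisfy the inequality defining superefficiency [5], with a common constant.

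## 2 Sufficient conditions for the existence of finite menus

In the first two lemmas, each $\varphi(\cdot,b)$ is $C$-usc, and $D,K$ are solid cones containing $C$.

**Lemma 1** *If every finite $B_0\subseteq B$ admits a $D$-menu with at most $N$ points, then so does $B$.*

*Proof* Each set $\{a:\varphi(a,b)\in-\operatorname{int}D\}$ is open. Hence the $N$-tuples containing a reply to $b$ form a closed subset of the compact space $A^N$. These subsets have the finite intersection property. □

**Lemma 2** *Assume $(R_K)$, and let $B_0\subseteq B$ be finite and nonempty. There are $S\ge1$, points $a_1,\dots,a_S\in A$ and $z_1,\dots,z_S\in K^*\setminus\{0\}$ such that*

$$\sum_s z_s(\varphi(a_s,b))\ge0\quad\text{for all } b\in B_0.\tag{4}$$

*Proof* Fix $k_0\in\operatorname{int}K$. The set $\Delta=\{z\in K^*:z(k_0)=1\}$ is bounded and weak\* compact. The functions $(z,a)\mapsto z(\varphi(a,b))$ are upper semicontinuous on $\Delta\times A$, hence bounded above.

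Let $\Gamma\subseteq\mathbb R^{B_0}$ consist of the vectors $(z(\varphi(a,b)))_{b\in B_0}$ with $(z,a)\in\Delta\times A$. By Carathéodory's theorem and upper semicontinuity, the smallest coordinate attains a maximum $v$ on $\operatorname{co}\Gamma$.

Separate $\operatorname{co}\Gamma$ from $\{\gamma:\gamma_b>v\text{ for all } b\}$. This gives convex weights $\mu_b$ with $\sum_b\mu_b z(\varphi(a,b))\le v$ on $\Delta\times A$. By $(R_K)$ we have $v\ge0$, which yields (4). □

For solid cones $D\subseteq K$, let $\nu(D,K)$ be the least number of functionals in $D^*\setminus\{0\}$ whose nonnegative combinations include $K^*$. Put $\nu(D,K)=\infty$ if no finite family does so. Equivalently, $\nu(D,K)$ is the least number of facets of a polyhedral cone between $D$ and $\operatorname{cl}K$.

**Theorem 1** *Let $A$ be compact, let $C\subseteq D\subseteq K$ with $D,K$ solid, and suppose that*

(i) *each $\varphi(\cdot,b)$ is $C$-usc;*

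(ii) *$\varphi$ is $C$-concavelike;*

(iii) *$(R_K)$ holds and $\nu(D,K)<\infty$.*

*Then there is a $D$-menu with at most $\nu(D,K)$ points.*

*Proof* Fix a finite $B_0$, and let $w_1,\dots,w_\nu$ be as in the definition of $\nu(D,K)$. In (4), write $z_s=\sum_k\lambda_{sk}w_k$ with $\lambda_{sk}\ge0$, and put $\lambda_k=\sum_s\lambda_{sk}$. Discard the indices with $\lambda_k=0$; at least one index remains.

By (ii) there are $y_k\in A$ with $\lambda_k\varphi(y_k,b)\ge_C\sum_s\lambda_{sk}\varphi(a_s,b)$. Therefore $\sum_k\lambda_kw_k(\varphi(y_k,b))\ge0$ on $B_0$, and the $y_k$ form a $D$-menu for $B_0$. Apply Lemma 1. □

**Remark 1** Under (i), condition (1) implies $(R_K)$: take $z_j=\mu_jz$. Under (i) and (ii) it implies much more. By separation, $0$ lies in the closure of the convex set $\{(\varphi(a,b_j))_{j\le k}:a\in A\}-K^k$. So, for $k_0\in\operatorname{int}K$, the closed sets

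$$\{a:\varphi(a,b)+\eta k_0\in\operatorname{cl}K\},\qquad b\in B,\ \eta>0,$$

have the finite intersection property. A common point $\bar a$ satisfies $\varphi(\bar a,B)\subseteq\operatorname{cl}K$.

If $\mathcal B$ is bounded, then $w$ is interior to $C_\varepsilon^*$, and hence $\nu(D,C_\varepsilon)\ge\dim Z$. A bound independent of $\dim Z$ therefore needs another argument. It starts with a choice of coordinates.

**Lemma 3** *Let $x_1,\dots,x_S$ span a $d$-dimensional space $V$. There is a basis $v_1,\dots,v_d$ of $V$ whose $\ell_1$-norm $\|\cdot\|_1$ has the following properties:*

(a) $\sum_s\|x_s\|_1\le d$;

(b) *every $u\in V$ can be written as $\sum_t\tau_tx_t$ with $|\tau_t|\le\|u\|_1$ for all $t$.*

*Proof* Choose $v_1,\dots,v_d$ in $\{\sum_t\tau_tx_t:|\tau_t|\le1\}$ with the largest absolute determinant. This gives (b). By Cramer's rule, each coordinate functional $\ell_i$ is bounded by $1$ on that set. This means $\sum_s|\ell_i(x_s)|\le1$, which gives (a). □

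**Theorem 2** *Let $C$ have a base $\mathcal B\subseteq U$, let $0<\varepsilon<\rho$, and let $A\subseteq\mathbb R^n$, $n\ge1$, be compact and convex. Suppose that*

(i) *each $\varphi(\cdot,b)$ is $C$-usc;*

(ii) *each $\varphi(\cdot,b)$ is $C$-concave;*

(iii) *$(R_{C_\varepsilon})$ holds.*

*Then there is a $C_{\varepsilon/2}$-menu with at most $(500n/\varepsilon)^n$ points.*

*Proof* By Lemma 1 it suffices to treat a finite $B_0$.

*Step 1: normalization.* Write the multipliers in (4) as $\mu_sz_s$, with $\mu_s>0$ and $\|z_s\|=1$. Put $x_s=\mu_s(1,a_s)\in\mathbb R^{n+1}$. Let $P$ be the convex cone generated by the $x_s$, and let $A_0=\operatorname{co}\{a_s\}$. Every nonzero $x\in P$ is a positive multiple of $(1,a)$ for a unique $a\in A_0$; we say that $x$ *represents* $a$.

Define $g_b:P\to Z$ by $g_b(\tau,\tau a)=\tau\varphi(a,b)$. Every convex combination $g$ of the maps $g_b$, $b\in B_0$, is positively homogeneous and satisfies

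$$g(x+x')\ge_Cg(x)+g(x'),\qquad \sum_sz_s(g(x_s))\ge0.\tag{5}$$

Give $V=\operatorname{span}\{x_s\}$, of dimension $d\le n+1$, the coordinates of Lemma 3. Put $\bar x=\sum_tx_t$.

*Step 2: rounding the points.* Let $L=\lceil10(n+1)^2/\varepsilon\rceil$ and $\eta=d/L$. Round the absolute values of the coordinates of $Lx_s/\|x_s\|_1$ up or down, preserving their sum. This gives $p_s\in\mathbb Z^d$ with

$$\|p_s\|_1=L,\qquad \big\|p_s/L-x_s/\|x_s\|_1\big\|_1\le\eta.$$

Set $y_s=\|x_s\|_1(p_s/L+\eta\bar x)$. By Lemma 3,

$$y_s=x_s+\sum_tr_{st}x_t,\qquad 0\le r_{st}\le2\eta\|x_s\|_1,\qquad \sum_sr_{st}\le2\eta d\le\varepsilon/5.\tag{6}$$

Thus $y_s\in P\setminus\{0\}$, and the point it represents depends only on $p_s$. Since $L+n\le42n^2/\varepsilon$, the number of represented points is at most

$$2^{n+1}\binom{L+n}{n}\le(500n/\varepsilon)^n.$$

*Step 3: correcting the multipliers.* Consider the system

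$$z'_t+\sum_sr_{st}z'_s=z_t\qquad(t=1,\dots,S).$$

By (6) and the contraction principle in $(Z^*)^S$ with the maximum norm, it has a solution. This solution satisfies $\|z_t'\|\le5/4$ and $\|z'_t-z_t\|\le\varepsilon/4$. Since $\mathcal B\subseteq U$,

$$\inf\nolimits_{\mathcal B}z'_t\ge3\varepsilon/4\ge(\varepsilon/2)\|z'_t\|.$$

So $z'_t\in C_{\varepsilon/2}^*\setminus\{0\}$. By (5) and (6), for every $b\in B_0$,

$$\sum_sz'_s(g_b(y_s))\ge\sum_sz'_s\Big(g_b(x_s)+\sum_tr_{st}g_b(x_t)\Big)=\sum_tz_t(g_b(x_t))\ge0.$$

Hence some $g_b(y_s)$ lies outside $-\operatorname{int}C_{\varepsilon/2}$. The points represented by the $y_s$ form the required menu. □

To reach the optimal exponent we adapt the points to the curvature of one scalarization. That scalarization will itself depend on the points, so the construction has to be continuous.

**Lemma 4** *Let $n\ge3$, $d\le n+1$ and $\kappa\ge1$. Let $P$ be a closed pointed convex cone in $(\mathbb R^d,\|\cdot\|_1)$ containing the closed ball $O$ with center $e$ and radius $1$. Let $\mathcal H$ be the set of continuous sublinear functions $H$ on $P$ with $H\ge\|\cdot\|_1$ on $P$ and $H\le\kappa$ on $O$, with uniform convergence on bounded sets. Let $\delta=2^{-J}\le1/(2\kappa)$, where $J\in\mathbb N$.*

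*There are $N\le cJ^3\delta^{1-n}$ continuous maps $y_1,\dots,y_N:\mathcal H\to P\setminus\{0\}$ with the following property. If $H\in\mathcal H$, both $f$ and $H-f$ are sublinear on $P$, $f\le\kappa$ on $O$, and $f(y_k(H))\ge0$ for all $k$, then $f\ge-c\delta H$ on $P$.*

Here and in the proof, $c$ denotes constants depending only on $n$ and $\kappa$.

*Proof* *Step 1: the nearest-point construction* [6, 10]. Let $Q$ be a nonempty compact convex subset of the Euclidean unit ball of $\mathbb R^n$, and let $0<\alpha\le1$. Take a $\sqrt\alpha$-net of the sphere of radius $2$, with at most $c\alpha^{-(n-1)/2}$ points, and project it onto $Q$. The convex hull of the projections is within distance $\alpha$ of every point of $Q$.

Indeed, let $q$ maximize $\langle u,\cdot\rangle$ on $Q$, where $|u|=1$. Choose $p=q+\tau u$ on the sphere with $\tau\ge1$. Let $p'$ be a net point with $|p-p'|\le\sqrt\alpha$, and let $q'$ be its projection. Since $\langle p'-q',q-q'\rangle\le0$,

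$$\tau\langle u,q-q'\rangle\le\langle p-p',q-q'\rangle-|q-q'|^2\le\alpha.$$

So the two support functions differ by at most $\alpha$.

*Step 2: the maps.* Consider all triples $(\Phi,\lambda,r)$ such that:

- $\Phi$ is a facet of the $\ell_1$ unit ball that meets $P$;
- $\lambda\in\{1,2,4,\dots,2/\delta\}$;
- $r\in[1,4/\delta]$, and $\log r$ is an integer multiple of $\lambda\delta/(8J)$.

For each triple put

$$Q(H)=\Big\{x\in\Phi\cap P:\ H(x)\le\max\big(r,\min_{\Phi\cap P}H\big)+\delta\Big\}.$$

This nonempty compact convex set depends continuously on $H$ in the Hausdorff metric, since its level exceeds the minimum of $H$ by at least $\delta$.

Identify the affine hull of $\Phi$ isometrically with a subspace of $\mathbb R^n$, with the center of $\Phi$ at the origin. Step 1 gives at most $c(\lambda/\delta)^{(n-1)/2}$ points of $Q(H)$, continuous in $H$, whose convex hull approximates $Q(H)$ within $\delta/(2\lambda)$ in $\|\cdot\|_1$. These points, over all triples, are the $y_k(H)$.

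For each $\lambda$ there are at most $cJ^2/(\lambda\delta)$ values of $r$. As $n\ge3$,

$$N\le cJ^2\delta^{-(n+1)/2}\sum_\lambda\lambda^{(n-3)/2}\le cJ^3\delta^{1-n}.$$

*Step 3: moving a point to a suitable level.* Let $x\in P$ with $H(x)=1$. Put $x_t=x+te$ and $\psi(t)=H(x_t)$, a convex function of $t\ge0$.

We have $\|e\|_1\le\kappa$. The ball of radius $t$ about $x_t$ lies in the pointed cone $P$, so $\|x_t\|_1\ge t$. Thus, for $t\in[\delta,2\delta]$,

$$\delta\le\|x_t\|_1\le\psi(t)\le2.$$

On this interval $\|x_t\|_1$ is within a factor $1+\kappa$ of $\beta:=\|x_\delta\|_1$. Define

$$\chi(t)=\psi(t)/\|x_t\|_1\in[1,2/\delta],\qquad \Lambda(t)=\beta\max\{0,-\psi'_+(t)\}.$$

By convexity, $\Lambda$ is nonincreasing and $\Lambda(\delta)\le2/\delta$. Put $\Lambda_0=4\kappa(1+\kappa)$. We claim that there are $t\in[\delta,2\delta]$ and $\lambda,r$ as in Step 2 with

$$\Lambda(t)\le\Lambda_0\lambda,\qquad \chi(t)\le r\le\exp(\delta)\,\chi(t).\tag{7}$$

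If $\Lambda(2\delta)<\Lambda_0$, take $t=2\delta$, $\lambda=1$, and the first admissible $r\ge\chi(t)$.

Otherwise $\Lambda\ge\Lambda_0$ on $[\delta,2\delta]$, and almost everywhere on this interval

$$(\log\chi)'\le-\frac{\Lambda}{2\beta}+\frac{\kappa(1+\kappa)}{\beta}\le-\frac{\Lambda}{8}.$$

Divide the interval into $J$ equal parts. On one of them $\Lambda$ decreases by a factor of at most $2$, since otherwise $\Lambda(2\delta)<2$. On that part, $\lambda\le\Lambda\le4\lambda$ for some admissible $\lambda$. Hence $\log\chi$ drops there by at least $\lambda\delta/(8J)$, and $\chi$ takes an admissible value $r$. This proves (7).

*Step 4: the estimate.* Choose a facet $\Phi$ containing $x_t/\|x_t\|_1$. For the triple $(\Phi,\lambda,r)$, this point belongs to $Q(H)$, and $H\le r+\delta$ on $Q(H)$. So there are convex weights $\theta_k$ on the points of this triple such that

$$x':=\|x_t\|_1\sum_k\theta_ky_k(H)=x_t+u,\qquad \|u\|_1\le\frac{\delta\|x_t\|_1}{2\lambda}\le\delta.$$

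Since $\|u\|_1e-u\in\|u\|_1O$, sublinearity and (7) give

$$H(x')\ge\psi(t+\|u\|_1)-\kappa\|u\|_1\ge\psi(t)-\Big(\frac{\Lambda(t)}\beta+\kappa\Big)\|u\|_1\ge\psi(t)-c\delta.$$

On the other hand, $H-f$ is sublinear and $f(y_k(H))\ge0$, so

$$H(x')-f(x')\le\|x_t\|_1(r+\delta)\le\psi(t)+c\delta.$$

Hence $f(x')\ge-c\delta$. Finally, $x'-x=te+u\in tO$, and therefore

$$f(x)\ge f(x')-\kappa t\ge-c\delta.$$

The lemma follows by homogeneity. □

**Theorem 3** *Under the assumptions of Theorem 2, let $n\ge3$. Then there is a $C_{\varepsilon/2}$-menu with at most*

$$c_n(\rho\varepsilon)^{1-n}\log^3(2/\varepsilon)$$

*points, where $c_n$ depends only on $n$.*

*Proof* Fix a finite $B_0$ and keep the notation of Step 1 in the proof of Theorem 2. Put $e=2\bar x$ and $\kappa=8n+15$. By Lemma 3, each point of the ball $O=\operatorname{co}\{e\pm v_i\}$ has the form $\sum_t\tau_tx_t$ with $1\le\tau_t\le3$, and has norm at most $2d+1$.

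Let $N$ and $y_k$ come from Lemma 4, for a $\delta$ to be fixed below. Suppose that $B_0$ has no $C_{\varepsilon/2}$-menu with at most $N+2d+1$ points.

*Step 1: a fixed point.* For each $Y\in A_0^N$, some $g_b$ takes values in $-\operatorname{int}C_{\varepsilon/2}$ at $e$, at all $e\pm v_i$, and at the vectors representing the entries of $Y$. For fixed $b$ this is an open condition on $Y$. A partition of unity gives convex combinations $g_Y$ of the $g_b$ with the same property and with coefficients continuous in $Y$.

With $w$ from (3), put

$$G_Y=-w\circ g_Y,\qquad \sigma_Y=\sum_t|G_Y(x_t)|.$$

The function $G_Y$ is sublinear by (5). It is continuous, because a finite lower semicontinuous convex function on a polytope is continuous [17, Theorem 10.2].

We have $G_Y\le3\sigma_Y$ on $O$ and $G_Y(e)>0$, so $\sigma_Y>0$. For $x\in P$ with $\|x\|_1=1$,

$$G_Y(x)\ge G_Y(e)-G_Y(e-x)\ge-3\sigma_Y.$$

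It follows that $H_Y=G_Y/\sigma_Y+4\|\cdot\|_1$ belongs to $\mathcal H$. It depends continuously on $Y$.

Send $Y$ to the tuple represented by $(y_k(H_Y))_k$. By Brouwer's theorem this self-map of $A_0^N$ has a fixed point. We drop the index $Y$ at that point. Then

$$g(y_k(H))\in-\operatorname{int}C_{\varepsilon/2}\quad\text{for all } k.\tag{8}$$

*Step 2: the other scalarizations.* Put $f_s=-(z_s-\frac\varepsilon3w)\circ g$. The functional $z_s-\frac\varepsilon3w$ has norm at most $4/3$ and is at least $2\varepsilon/3$ on $\mathcal B$, so it lies in $C_{\varepsilon/2}^*$. Thus $f_s$ is sublinear, and $f_s(y_k(H))\ge0$ by (8). Since $w-\rho z_s\in C^*$, the function $G-\rho f_s$ is sublinear too.

Every $v\in C_{\varepsilon/2}$ satisfies $\|v\|\le3w(v)/\rho$. Hence $f_s\le4G/\rho\le12\sigma/\rho$ at the points $e\pm v_i$. By convexity, $f_s\le12\sigma/\rho$ on $O$.

Lemma 4 therefore applies to each $f=\rho f_s/(4\sigma)$, and also to $f=G/\sigma$. Since $\sum_sH(x_s)\le1+4d$, we obtain, with $c'$ depending only on $n$,

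$$\sum_sf_s(x_s)\ge-c'\delta\sigma/\rho,\qquad \sum_sG(x_s)=\sigma-2\sum_s\max\{0,-G(x_s)\}\ge(1-c'\delta)\sigma.$$

Let $\delta$ be the largest power of $1/2$ with $\delta\le1/(2\kappa)$ and $c'\delta\le\rho\varepsilon/12$. Then

$$\sum_sz_s(g(x_s))=-\sum_sf_s(x_s)-\frac\varepsilon3\sum_sG(x_s)\le\frac{\varepsilon\sigma}{12}-\frac{\varepsilon\sigma}6<0,$$

contrary to (5).

So $B_0$ has a menu with at most $N+2d+1$ points. As $\rho>\varepsilon$, this number satisfies the stated bound. Lemma 1 completes the proof. □

## 3 Sharpness of the bounds and of the assumptions

In all examples of this section, $B$ is convex and $\varphi$ is affine in $b$. Moreover, an inequality (4) holds on all of $B$, with fixed points $a_s$ and fixed $z_s\in K^*\setminus\{0\}$. This implies $(R_K)$.

**Theorem 4** *Let $D\subseteq K$ be solid cones, and let $N<\nu(D,K)$ be a positive integer. There is a continuous bi-affine problem on a finite-dimensional simplex $A$ that satisfies $(R_K)$ and has no $D$-menu with at most $N$ points.*

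*Proof* Fix $k_0\in\operatorname{int}D$ and put $\Delta=\{z\in D^*:z(k_0)=1\}$. For $z\in K^*\cap\Delta$, the tuples in $\Delta^N$ whose convex hull contains $z$ form a weak\* compact set. These sets have empty intersection. Hence there are $z_1,\dots,z_S\in K^*\cap\Delta$ that lie together in no cone generated by $N$ elements of $D^*$.

Let $A$ be the standard simplex in $\mathbb R^S$, and put

$$B=\Big\{b\in Z^S:\sum_sz_s(b_s)\ge0\Big\},\qquad \varphi(a,b)=\sum_sa_sb_s.$$

Suppose that $y_1,\dots,y_N$ form a $D$-menu. Then the convex cone $\{(\varphi(y_k,b))_k:b\in B\}$ misses $-(\operatorname{int}D)^N$. Separation gives $w_k\in D^*$, not all zero, with $\sum_kw_k(\varphi(y_k,b))\ge0$ on the half-space $B$. So there is $\lambda\ge0$ with

$$\sum_ky_{ks}w_k=\lambda z_s\quad\text{for all } s.$$

Summing over $s$ and evaluating at $k_0$ shows that $\lambda>0$. This contradicts the choice of the $z_s$. □

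**Corollary 1** *Let $C=\mathbb R^m_+$ with a bounded base, and let $0<\varepsilon<\rho$. For all sufficiently small $\varepsilon'>0$, assumptions (i) and (ii) of Theorem 1 and $(R_{C_\varepsilon})$ guarantee a $C_{\varepsilon'}$-menu with at most $m$ points. The number $m$ cannot be lowered.*

*Proof* The section of $C_\varepsilon^*$ by the standard simplex is compact and consists of strictly positive vectors. It therefore lies in the convex hull of $m$ strictly positive vectors, and these belong to $C_{\varepsilon'}^*$ for small $\varepsilon'$. Since $C_\varepsilon^*$ has interior points, $\nu(C_{\varepsilon'},C_\varepsilon)=m$. Apply Theorems 1 and 4. □

Similarly, if $\mathcal B$ is bounded and $\dim Z=\infty$, Theorem 4 shows that the bound in Theorem 2 must depend on $n$. We next show that the exponent in Theorem 3 is optimal, already for one fixed cone and for menus that are merely efficient.

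**Theorem 5** *Let $Z=\mathbb R\times c_0$ with the maximum norm, and let $C=\{(t,\xi):t\ge\|\xi\|\}$ with base $\mathcal B=\{(1,\xi):\|\xi\|\le1\}$. Let $A$ be the Euclidean unit ball of $\mathbb R^n$, $n\ge2$. For every sufficiently small $\varepsilon$ there is a problem satisfying the assumptions of Theorem 2 in which every efficient menu has more than*

$$\tfrac12\big(80\,\varepsilon\log(1/\varepsilon)\big)^{1-n}$$

*points.*

*Proof* Put $r=20\varepsilon\log(1/\varepsilon)$ and $\theta=(1-\varepsilon)/(1+\varepsilon)$. For small $\varepsilon$ we have $r\le1/4$ and $\theta\ge1/2$.

Choose unit vectors $a_1,\dots,a_S$ at mutual distances at least $4r$, with $S\ge(4r)^{1-n}$. They are obtained by lifting a maximal $4r$-separated subset of the unit ball of $\mathbb R^{n-1}$ to a hemisphere. By (2), the functionals $z_s(t,\xi)=t+\theta\xi_s$ belong to $C_\varepsilon^*$.

Let $B$ consist of all continuous $C$-concave maps $g:A\to Z$ with $\sum_sz_s(g(a_s))\ge0$, and put $\varphi(a,g)=g(a)$.

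Let $Y\subseteq A$ have at most $S/2$ points. At least half of the indices $s$ satisfy $\operatorname{dist}(a_s,Y)\ge2r$. For these indices put

$$f_s(a)=\sqrt{|a-a_s|^2+r^2}-2r,$$

and for the others put $f_s\equiv r/2$. Define

$$G(a)=3-\log(1+2r-|a|^2),\qquad g=-\big(G,\ (f_1-G,\dots,f_S-G,0,0,\dots)\big).$$

On $A$ we have

$$0\preceq\nabla^2f_s(a)\preceq\frac{\sqrt2}{1-|a|+r}I,\qquad \nabla^2G(a)\succeq\frac1{1-|a|+r}I.$$

Thus $f_s$ and $2G-f_s$ are convex, which means that $g$ is $C$-concave. Moreover $G(a_s)=3-\log(2r)\le\log(1/\varepsilon)$ and $\sum_sf_s(a_s)\le-rS/4$. Hence

$$\sum_sz_s(g(a_s))=-\sum_s\big((1-\theta)G(a_s)+\theta f_s(a_s)\big)\ge S\Big(\frac r8-2\varepsilon\log\frac1\varepsilon\Big)\ge0.$$

So $g\in B$. On $Y$ we have $0<f_s<2G$ for every $s$, and therefore $g(Y)\subseteq-\operatorname{int}C$. Thus $Y$ is not an efficient menu. □

Recall that $C$ is *normal* if there is $\kappa\ge1$ with $\|c\|\le\kappa\|c+c'\|$ for all $c,c'\in C$. The next theorem applies, for example, to the positive cone of $\ell^p$, $1<p<\infty$.

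**Theorem 6** *Let $C$ be a normal cone that has a base $\mathcal B$ but no bounded base. For every $\varepsilon\in(0,\rho)$ and every positive integer $N$ there is a problem on $A=[0,1]$, continuous and $C$-concave in $a$, that satisfies $(R_{C_\varepsilon})$ and has no efficient menu with at most $N$ points.*

*Proof* Each $v\in C^*$ has infimum zero on the unit vectors of $C$. Otherwise $\{c\in C:v(c)=1\}$ would be a bounded base. By normality and separation, each unit vector $c\in C$ admits $u\in C^*$ with $\|u\|=1$ and $u(c)\ge1/\kappa$.

Put $S=N+1$, $q=1/(8\kappa S^2)$ and $\eta_s=q^s(\rho-\varepsilon)/\varepsilon$. Choose recursively unit vectors $c_s\in C$ and $u_s\in C^*$, for $s=1,\dots,S$, with

$$\Big(w+\sum_{t<s}\eta_tu_t\Big)(c_s)\le q\eta_s,\qquad u_s(c_s)\ge1/\kappa.$$

By (2) and (3), the functionals $z_s=w+\eta_su_s$ lie in $C_\varepsilon^*\setminus\{0\}$. They satisfy $z_s(c_s)\ge\eta_s/\kappa$, and $0\le z_t(c_s)\le2q\eta_s$ for $t\ne s$.

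The maps $g_s(a)=(1-4S|a-s/S|)\,c_s$ are $C$-concave, and

$$\sum_tz_t(g_s(t/S))\ge\eta_s/\kappa-8S^2q\eta_s=0.$$

Take $B=\operatorname{co}\{g_1,\dots,g_S\}$ and $\varphi(a,g)=g(a)$. A set of at most $N$ points misses one of the $S$ disjoint intervals $|a-s/S|\le1/(4S)$. The corresponding $g_s$ maps it into $-C\setminus\{0\}$. □

**Remark 2** Properness of the replies is also essential. For $C=\mathbb R_+^m$, repeat the last construction with $S=m$, using the coordinate vectors as $c_s$ and the coordinate functionals as $z_s$. The resulting problem on $[0,1]$ satisfies $(R_C)$, and every efficient menu has at least $m$ points.

## 4 Applications to vector variational inequalities

Let $E$ be a real topological vector space. Let $L(E,Z)$ be the space of continuous linear operators, with the topology of pointwise convergence.

For a set-valued Stampacchia inequality, the operator certifying a solution may depend on the competitor. In the scalar case the minimax theorem removes this dependence. In the vector case we can bound the number of operators required.

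**Corollary 2** *Let $C$ have a base $\mathcal B\subseteq U$, and let $0<\varepsilon<\rho$. Let $X\subseteq E$ be convex, $q:X\to Z$ be $C$-convex, $F:X\rightrightarrows L(E,Z)$, and $\bar x\in X$. Suppose that*

(i) *$F(\bar x)$ is compact and convex, of dimension at most $n$, where $n\ge1$;*

(ii) *for each $x\in X$ there is $T\in F(\bar x)$ with $T(x-\bar x)+q(x)-q(\bar x)\notin-\operatorname{int}C_\varepsilon$.*

*Then there are $N\le(500n/\varepsilon)^n$ operators $T_1,\dots,T_N\in F(\bar x)$ such that, for each $x\in X$, some $k$ satisfies*

$$T_k(x-\bar x)+q(x)-q(\bar x)\notin-\operatorname{int}C_{\varepsilon/2}.$$

*Proof* The bifunction $\varphi(T,x)=T(x-\bar x)+q(x)-q(\bar x)$ is affine and continuous in $T$, and $C$-convex in $x$. So (ii) gives $(R_{C_\varepsilon})$. Apply Theorem 2 with $A=F(\bar x)$ and $B=X$. □

For the Minty inequality, Theorem 4 of [8] assumes that one fixed scalarization of the operator is monotone. In the next result the scalarization may change with the points being tested.

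**Corollary 3** *Let $A\subseteq E$ be compact and convex, and let $F:A\to L(E,Z)$. Let $C\subseteq D\subseteq K$, with $D,K$ solid and $\nu(D,K)<\infty$. Suppose that*

(i) *$q:A\to Z$ is $C$-convex and $-q$ is $C$-usc;*

(ii) *for all $b_1,\dots,b_k\in A$ and all convex weights $\mu_j$,*

$$\sum_{i,j}\mu_i\mu_j\langle F(b_i)-F(b_j),b_i-b_j\rangle\notin-\operatorname{int}K.$$

*Then there is $Y\subseteq A$ with at most $\nu(D,K)$ points such that, for each $b\in A$, some $y\in Y$ satisfies*

$$\langle F(b),b-y\rangle+q(b)-q(y)\notin-\operatorname{int}D.$$

*Proof* Put $\varphi(a,b)=\langle F(b),b-a\rangle+q(b)-q(a)$. It is $C$-concave and $C$-usc in $a$. For $a=\sum_j\mu_jb_j$,

$$\sum_j\mu_j\varphi(a,b_j)\ge_C\frac12\sum_{i,j}\mu_i\mu_j\langle F(b_i)-F(b_j),b_i-b_j\rangle.$$

Hence $(R_K)$ holds, and Theorem 1 applies. □

If $z\circ F$ is monotone for a fixed $z\in C^*\setminus\{0\}$, one may take $D=K=\{v:z(v)\ge0\}$. Then $\nu(D,K)=1$ and the menu is a single point.
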